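# Streaming Attention on a Finite Grid: A Short Proof of the High-Accuracy Space Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the high-accuracy space bounds for streaming attention due to Anonymous (2026). A stream has at most $T$ tokens. Keys and queries lie among the $M_{d,b}$ unit-ball points of $2^{-b}\mathbb Z^d$, and values are scalar grid points in $[-1,1]$. The permitted error is $T^{-\beta}\|\mathrm{softmax}(Kq)\|_2\|V\|_F$ for fixed $\beta>0$, with failure probability at most $.01$. With $R=\ln T$ and $T$ large, the optimal number of bits is $\Theta(R\min\{M_{d,b},(R/\ln R)^d\})$ for fixed $d$ and $b=O(\log T)$. Our lower bound reads the attention numerator as an integer polynomial. The Schwartz–Zippel induction separates any two of our polynomials on half of the queries, and we then count states. The upper bound computes each feature exactly and rounds it once. The same method gives $\Theta(M_{d,b}R)$ for fixed $b$ and polylogarithmic $d$.

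## 1 Introduction

Why does accurate attention need a large memory when each token carries only a few bits? Anonymous (2026), called the *source paper* below, determines the optimal memory for unit-ball grid inputs in fixed dimension at inverse-polynomial accuracy. Its lower bound prescribes the responses to a set of queries and solves for a stream that produces them. This requires inverting an ill-conditioned Gram matrix, bounding its least eigenvalue, rounding the solution to frequencies, and analyzing a decoder. We prove the same theorem without these steps.

**Grid streams are integer polynomials.** Suppose that the keys are $\alpha/m$ with $\alpha\in\mathbb Z_{\ge0}^d$ and that the values are binary. If $a_\alpha$ counts the ones attached to key $\alpha/m$, the attention numerator is

$$\sum_\alpha a_\alpha e^{\alpha^\top q/m}=\sum_\alpha a_\alpha x^\alpha,\qquad x=(e^{q_1/m},\dots,e^{q_d/m}).$$

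For two different count vectors, the difference is a nonzero polynomial whose leading coefficient has magnitude at least one. Such a polynomial is bounded away from zero on most of a sufficiently large grid. The counts therefore already form an error-correcting code. Its distance forces a large memory, even when the algorithm answers only one query.

**Exact arithmetic fits the budget.** For the upper bound, the source paper analyzes two summaries and tracks rounding through every multiplication in a moment. Storing all moments exactly can be too expensive, but computing *one* exactly is affordable. This reduces both summaries to a single algorithm with a short error estimate.

**Scope.** Our target is Theorem 1 of the source paper, including its uniformity, its charged workspace, and its restrictions on the hard inputs. Section 3 contains the entire proof. Two short appendices derive its Theorem 2 and its vector extension. The rates, the use of binary frequencies on a Cartesian grid, and the choice of summaries are taken from that paper. We do not treat its separate theorem on approximate counting.

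## 2 Model and main results

We use the model of the source paper. Let $T\ge16$ and $R=\ln T$. For integers $d\ge1$ and $b\ge0$, let $\mathcal K_{d,b}$ be the set of points of $2^{-b}\mathbb Z^d$ with Euclidean norm at most one, and put $M_{d,b}=|\mathcal K_{d,b}|$.

An algorithm receives at most $T$ tokens $(k_i,v_i)$, interleaved with at most $T$ queries $q$. Here $k_i,q\in\mathcal K_{d,b}$ and $v_i\in[-1,1]\cap2^{-b}\mathbb Z$. For a query made after $t\ge1$ tokens, define

$$\begin{aligned}&s_i=e^{k_i^\top q},\qquad Z=\sum_{i\le t}s_i,\qquad N=\sum_{i\le t}s_iv_i,\qquad A=N/Z,\\ &U^2=\sum_{i\le t}s_i^2,\qquad F^2=\sum_{i\le t}v_i^2,\qquad\Gamma=UF/Z.\end{aligned}$$

An answer $\widehat A$ is *valid* if $|\widehat A-A|\le\varepsilon\Gamma$. With probability at least $1-\delta$, every answer must be valid. We will use only the following estimates:

$$|A|\le1,\qquad Z\ge t/3,\qquad UF\le3t,\qquad \Gamma\ge2^{-b}/T\ \text{ if }F\ne0.\tag{1}$$

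The first three follow from $|v_i|\le1$ and $1/3\le s_i\le3$. The last follows from $Z\le\sqrt t\,U$ and $F\ge2^{-b}$.

**Memory convention.** Parameters, persistent state, and scratch space are all charged. The finite control does not depend on $T$. Fresh private random bits are available, but there is no free clock and no access to earlier inputs or outputs. An $S$-bit algorithm has at most $2^S$ states; counting the finite control changes $S$ by $O(1)$.

Let $S_{\rm obl}$ be the optimal randomized space when inputs are fixed in advance. When inputs may depend on earlier answers, let $S_{\rm ad}$ and $S_{\rm det,ad}$ be the optimal randomized and deterministic space. Since $S_{\rm obl}\le S_{\rm ad}\le S_{\rm det,ad}$, it suffices to bound the first from below and the last from above.

**Theorem 1** (Fixed dimension; Anonymous, 2026, Theorem 1). *Fix $d\ge1$ and $\beta,C_b>0$. Let $T$ be sufficiently large and $\varepsilon=T^{-\beta}$. Uniformly over $0\le b\le C_b\log_2T$ and $0<\delta\le.01$, each of $S_{\rm obl},S_{\rm ad},S_{\rm det,ad}$ is*

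$$\Theta_{d,\beta,C_b}\Big(R\min\big\{M_{d,b},\,(R/\ln R)^d\big\}\Big).$$

*The lower bound holds even if values are binary, keys and queries are nonnegative with norm at most $1/2$, and there is a single query at the end of the stream.*

**Theorem 2** (Fixed grid precision; Anonymous, 2026, Theorem 2). *Fix $b\ge0$, $\beta>0$, and $A_0\ge0$. Let $T$ be sufficiently large and $\varepsilon=T^{-\beta}$. Uniformly over $1\le d\le R^{A_0}$ and $0<\delta\le.01$, each of the three spaces is $\Theta_{b,\beta,A_0}(M_{d,b}R)$. The lower bound holds even with binary values, nonnegative keys and queries, and a single terminal query.*

Nonnegativity in Theorem 2 is a small addition, since the source construction uses signed keys.

## 3 A polynomial channel and high-accuracy matching

Throughout, $\varepsilon=T^{-\beta}$ and $\theta=\min\{\beta,1\}/4$, and $T$ is large enough that $T^\theta>12$. For $\alpha\in\mathbb Z_{\ge0}^d$, write $|\alpha|=\sum_l\alpha_l$, $\alpha!=\prod_l\alpha_l!$, and $x^\alpha=\prod_lx_l^{\alpha_l}$.

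**Lemma 3** (Polynomial channel). *Let $m$ be a positive integer and put $x(q)=(e^{q_1/m},\dots,e^{q_d/m})$. Take nonempty sets $\mathcal Q\subseteq\mathcal K_{d,b}$ and $\mathcal A\subseteq\mathbb Z_{\ge0}^d$ with $\mathcal A/m\subseteq\mathcal K_{d,b}$ and $|\mathcal A|\le T^\theta$. Let $\mathcal C$ be a nonempty family of polynomials $\sum_{\alpha\in\mathcal A}c_\alpha x^\alpha$ with integer coefficients $|c_\alpha|\le T^\theta$. Suppose that any distinct $f,g\in\mathcal C$ satisfy*

$$|f(x(q))-g(x(q))|\ge T^{-\theta}\quad\text{for at least half of the }q\in\mathcal Q.\tag{2}$$

*Then every algorithm with $\delta\le1/8$ uses $S\ge\log_2|\mathcal C|-1$ bits. The hard inputs have binary values, keys in $\mathcal A/m$, and one terminal query in $\mathcal Q$.*

*Proof.* Let $r=\lfloor T^\theta\rfloor$. To encode $f=\sum c_\alpha x^\alpha$, insert each key $\alpha/m$ exactly $2r$ times. Give the first $r+c_\alpha$ copies value $1$ and the others value $0$. The stream has length $t=2r|\mathcal A|\le2T^{2\theta}\le T$. Its denominator $Z$ does not depend on $f$, and its numerator is

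$$N=Z/2+f(x(q)).$$

If the same answer to $q$ is valid for both $f$ and $g$, then $Z\Gamma=UF\le3t$ gives

$$|f(x(q))-g(x(q))|\le6\varepsilon t\le12\,T^{-2\theta}<T^{-\theta}.\tag{3}$$

Draw the algorithm's coins from two independent sequences, one for the insertions and one for the query. By averaging, we can fix both so that at most $1/8$ of the pairs $(f,q)\in\mathcal C\times\mathcal Q$ get an invalid answer. The answer now depends only on $q$ and the state after the insertions.

Call $f$ *good* if fewer than $1/4$ of its queries get an invalid answer. By Markov's inequality, at least half of $\mathcal C$ is good. If two distinct good polynomials led to the same state, they would share a valid answer on more than half of $\mathcal Q$. Then (3) would contradict (2). Hence $2^S\ge|\mathcal C|/2$. ∎

**Separation from integrality.** We obtain (2) from the induction of Schwartz (1980), keeping track of magnitudes.

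**Lemma 4** (Schwartz–Zippel with a margin). *Let $0<\gamma\le1$, and let $X\subset\mathbb R$ be a finite nonempty set whose points are at least $2\gamma$ apart. If $f\in\mathbb Z[x_1,\dots,x_d]$ is nonzero and has total degree at most $D$, then $|f(x)|\ge\gamma^D$ for all but at most a $D/|X|$ fraction of $x\in X^d$.*

*Proof.* We use induction on $d$. For $d=0$, $f$ is a nonzero integer and $|f|\ge1$.

For $d\ge1$, write $x=(x',x_d)$. Let $j$ be the degree of $f$ in $x_d$, and let $g(x')$ be the coefficient of $x_d^j$. This is a nonzero integer polynomial of degree at most $D-j$. By induction, $|g(x')|\ge\gamma^{D-j}$ outside a fraction at most $(D-j)/|X|$ of the $x'$. For each remaining $x'$, factor over $\mathbb C$:

$$f(x',x_d)=g(x')\prod_{l=1}^j(x_d-z_l).$$

Each root $z_l$ is at distance less than $\gamma$ from at most one point of $X$. Thus $|f|\ge\gamma^{D-j}\gamma^j$ for all but at most $j$ choices of $x_d$. The two exceptional fractions sum to at most $D/|X|$. ∎

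**Proof of the lower bound in Theorem 1.** Let $m\ge1$ be the largest power of two not exceeding $\min\{2^b,\theta R/\ln R\}$. Put

$$D=\Big\lfloor\frac m{4d}\Big\rfloor,\qquad\mathcal A=\{\alpha:|\alpha|\le D\},\qquad\mathcal Q=\Big\{0,\frac1m,\dots,\frac{2D}m\Big\}^d.$$

The value $D=0$ is allowed. All points of $\mathcal A/m\subseteq\mathcal Q$ are nonnegative grid points of norm at most $2D\sqrt d/m\le1/2$. Also $|\mathcal A|\le m^d\le R^d\le T^\theta$ for large $T$. Let $\mathcal C$ consist of *all* integer polynomials of degree at most $D$ with coefficients of magnitude at most $T^\theta$.

As $q$ ranges over $\mathcal Q$, the point $x(q)$ ranges over $X^d$, where $X=\{e^{j/m^2}:0\le j\le2D\}$. The gaps in $X$ are at least $m^{-2}\ge2R^{-2}$. For distinct $f,g\in\mathcal C$, apply Lemma 4 to $f-g$ with $\gamma=R^{-2}$. Outside a fraction at most $D/(2D+1)<1/2$ of the queries,

$$|f(x(q))-g(x(q))|\ge R^{-2D}\ge R^{-m}\ge e^{-\theta R}=T^{-\theta}.$$

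Since $|\mathcal C|\ge T^{\theta|\mathcal A|}$, Lemma 3 gives

$$S\ge\theta\binom{D+d}{d}\log_2T-1\ge\frac{\theta}{d!}\Big(\frac m{4d}\Big)^d\log_2T-1.$$

Finally, $2m>\min\{2^b,\theta R/\ln R\}$ and $M_{d,b}\le(3\cdot2^b)^d$. Therefore $m^d=\Omega_{d,\beta}(\min\{M_{d,b},(R/\ln R)^d\})$. Neither the constant nor the threshold on $T$ depends on $b$ or $\delta$. ∎

### 3.1 One deterministic summary

Assume $b\le C_b\log_2T$. Set

$$P=\big\lceil\log_2(2^{b+7}T^2/\varepsilon)\big\rceil=O(R),$$

and let $h$ be least with $(h+1)!\ge2^P$. Then $h!<2^P$, so $h=O(R/\ln R)$. On $[-1,1]$, the Taylor polynomial $p(y)=\sum_{j\le h}y^j/j!$ is within $e/(h+1)!\le3\cdot2^{-P}$ of $e^y$.

For $k,q\in\mathcal K_{d,b}$, we can write

$$p(k^\top q)=\sum_{\alpha\in I}\phi_\alpha(k)\psi_\alpha(q),\qquad|\phi_\alpha|\le1,\quad|\psi_\alpha|\le3,\tag{4}$$

in either of two ways. The second is the multinomial theorem.

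| Features | $I$ | $\phi_\alpha(k)$ | $\psi_\alpha(q)$ |
|---|---|---|---|
| Histogram | $\mathcal K_{d,b}$ | $\mathbf 1\{k=\alpha\}$ | $p(\alpha^\top q)$ |
| Moments | $\{\alpha\in\mathbb Z_{\ge0}^d:\lvert\alpha\rvert\le h\}$ | $k^\alpha$ | $q^\alpha/\alpha!$ |

**Lemma 5** (Rounding once). *For either choice of features, if $|I|\le T$, there is a deterministic algorithm whose answers are always valid and whose total space is $O_{\beta,C_b}(|I|R)$ bits.*

*Proof.* For each $\alpha\in I$, maintain the integers

$$u_\alpha=\sum_{i\le t}\lfloor2^Pv_i\phi_\alpha(k_i)\rfloor,\qquad w_\alpha=\sum_{i\le t}\lfloor2^P\phi_\alpha(k_i)\rfloor.$$

Given $q$, compute $\widehat N=2^{-P}\sum_\alpha u_\alpha\psi_\alpha(q)$ and $\widehat Z=2^{-P}\sum_\alpha w_\alpha\psi_\alpha(q)$ exactly. Return $\widehat N/\widehat Z$, rounded down to a multiple of $2^{-P}$.

*Accuracy.* By (4) and the Taylor bound, each token contributes an error of at most $(3|I|+3)2^{-P}\le\eta:=6T2^{-P}$ to each of $\widehat N$ and $\widehat Z$. Since $\eta\le1/6$, (1) gives $\widehat Z\ge t/6$ and

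$$\Big|\frac{\widehat N}{\widehat Z}-A\Big|=\frac{|(\widehat N-N)-A(\widehat Z-Z)|}{\widehat Z}\le12\eta.$$

The output error is thus at most $73T2^{-P}\le\varepsilon2^{-b}/T$. By (1), this is at most $\varepsilon\Gamma$ when $F\ne0$. When $F=0$, every $u_\alpha$ is zero and the output is exact. These bounds hold on every input sequence, including those chosen using earlier answers.

*Space.* The $2|I|$ counters have magnitude at most $T2^P$, so they occupy $O(|I|R)$ bits. To process a token or query, visit the indices one at a time by scanning the enclosing cube of $I$ in lexicographic order. The current index, the input, and the parameters $d,b,P,h$ take $O(dR)$ bits.

Every $\phi_\alpha(k)$, $\psi_\alpha(q)$, and Taylor term is an integer multiple of $1/(h!\,4^{bh})$; here we use that $\alpha!$ divides $h!$ when $|\alpha|\le h$. Schoolbook arithmetic over this common denominator evaluates all the expressions above using a constant number of integers of $O(R+bh)$ bits.

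Counting points on the coordinate axes gives $|I|\ge d2^b$ for the histogram and $|I|\ge dh$ for the moments. In both cases $d\le|I|$ and $\min\{b,h\}\le|I|$, while $\max\{b,h\}=O(R)$. So $dR+bh=O(|I|R)$, and the scratch space fits. ∎

**Proof of the upper bound in Theorem 1.** Use the smaller index set, recording the choice in one bit before the stream begins. Its size is at most $\min\{M_{d,b},(h+1)^d\}$, which is at most $T$ for large $T$. Lemma 5 and $h=O(R/\ln R)$ complete the proof. ∎

## 4 Scope and comparison

Table 1 compares this proof of Theorem 1 with that of the source paper, the only earlier proof we know.

*Table 1: The two proofs of Theorem 1. Appendix labels refer to the source paper.*

| Step | Source paper | This paper |
|---|---|---|
| Encoding | Invert a Gram matrix, approximate the solution, and round to frequencies (A.1) | Use shifted integer coefficients as counts |
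| Separation | Bound an eigenvalue by a feature expansion, a Vandermonde inverse, and tensor products (B.1) | Factor in one variable and induct |
| Memory bound | Analyze a finite-precision decoder, then apply Fano's inequality and subadditivity (A.2–A.3) | Average and count states |
| Upper bound | Two error analyses, an exponential routine, and rounding at each multiplication (C) | One error analysis, with one rounding per increment |

**What the single query does.** Both lower bounds apply to algorithms that need only answer one terminal query. The source paper's intermediate lemma also recovers a chosen symbol from that answer. We do not reprove that lemma: the space bound needs only that the query distinguish streams. We do not optimize constants or running time.

## 5 Related work

**Streaming attention.** The error scale $\varepsilon\Gamma$ comes from Kochetkova et al. (2025). Chen et al. (2026) obtain nearly tight bounds for continuous inputs in regimes of polylogarithmic dimension, using INDEX with side information. He and Yu (2026) study finite key dictionaries under a different error criterion and recover counts by inverting a response matrix. Moment summaries descend from the expansions of Greengard and Rokhlin (1987) and appear in both Chen et al. (2026) and the source paper. The latter also uses a lower bound on $\Gamma$ like the one in (1).

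**Polynomials on grids.** The substitution that turns an equally spaced exponential sum into a polynomial is classical. Lemma 4 is a magnitude version of the zero bound associated with DeMillo and Lipton (1978), Zippel (1979), and Schwartz (1980), which also gives the distance of low-degree Reed–Muller codes. Related estimates, showing that a polynomial is large at most grid points, are used in controlled perturbation (Mehlhorn et al., 2011). We claim no novelty for that principle. Our contribution is to use it in place of Gram-matrix inversion and conditioning.

**Packing and entropy.** Counting the states needed for a separated family is a standard technique for sketching lower bounds; Chierichetti et al. (2026) give a recent example. The greedy code in Appendix A is due to Gilbert (1952). As the source paper observes, the fine-grid rate has the order of the Gaussian RKHS entropy found by Kühn (2011). We do not use that result.

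## 6 Conclusion

With nonnegative grid keys and binary values, the attention numerator is an integer polynomial in the exponentiated query. In fixed dimension at inverse-polynomial accuracy, this fact and the Schwartz–Zippel induction give the optimal lower bound. Exactly computed features, each rounded once, attain it for $b=O(\log T)$.

## AI usage statement

An AI system developed the argument and wrote this paper. The proofs have not been refereed or formally verified.

## Reproducibility statement

Section 3 and Appendices A–B contain all proofs. They rely on no computation and on no lemma of the source paper.

## A Proof of Theorem 2

**Upper bound.** If $2^{-b}z\in\mathcal K_{d,b}$, then $\|z\|_1\le\|z\|_2^2\le4^b$. So $z$ is a sum of $4^b$ vectors, each zero or a signed coordinate vector. For large $T$, uniformly over $d\le R^{A_0}$,

$$M_{d,b}\le(3d)^{4^b}\le T^{\theta/2}.\tag{5}$$

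Lemma 5 with histogram features now gives $O(M_{d,b}R)$ bits.

**Lower bound.** Put $m=2^b$, $s=\min\{4^b,d\}$, $n=\binom ds$, and $L=\lfloor T^{\theta/2}\rfloor$. Let $\mathcal A$ consist of the vectors in $\{0,1\}^d$ with at most $s$ ones. Let $\mathcal Q$ consist of the $n$ points $q_J=\mathbf 1_J/m$, where $J\subseteq\{1,\dots,d\}$ and $|J|=s$. Then $\mathcal Q\subseteq\mathcal A/m\subseteq\mathcal K_{d,b}$, so (5) gives $n\le|\mathcal A|\le T^{\theta/2}$.

For a word $a=(a_J)\in\{1,\dots,L\}^n$, define

$$f_a(x)=\sum_{|J|=s}a_J\prod_{l\in J}(x_l-1).$$

Its exponents lie in $\mathcal A$, and its coefficients are integers of magnitude at most $nL\le T^\theta$. The coordinates of $x(q_J)$ equal $1$ outside $J$, so only one product survives:

$$f_a(x(q_J))=a_J\,(e^{1/m^2}-1)^s.$$

The last factor is at least $m^{-2s}\ge4^{-b4^b}$, which exceeds $T^{-\theta}$ for large $T$. Hence (2) holds for any set of words that pairwise differ in at least $n/2$ positions.

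Choose such words greedily. Each choice excludes at most $2^nL^{n/2}$ of the $L^n$ words, so we obtain at least $(\sqrt L/2)^n$ of them. Lemma 3 gives

$$S\ge n\log_2(\sqrt L/2)-1=\Omega_\beta(nR).$$

Finally, $n\ge(d/4^b)^{4^b}$. This is the usual binomial estimate if $d\ge4^b$, and otherwise the right side is less than one. By (5), $n=\Omega_b(M_{d,b})$. ∎

## B Vector values

**Corollary 6** (Anonymous, 2026, Corollary 8). *Fix $V_0\ge0$ and let $1\le d_v\le R^{V_0}$. Suppose values have $d_v$ coordinates in $[-1,1]\cap2^{-b}\mathbb Z$, and validity means $\|\widehat A-A\|_2\le\varepsilon\Gamma$ with $F^2=\sum_i\|v_i\|_2^2$. Under their respective hypotheses, Theorems 1 and 2 hold with the rates multiplied by $d_v$ and the same restrictions on the hard inputs. The constants and the threshold on $T$ may also depend on $V_0$.*

*Proof.* For the upper bound, run the scalar algorithm on each coordinate. The squares of the scalar error allowances sum to $\varepsilon^2\Gamma^2$.

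For the lower bound, take the family $\mathcal C$ from the scalar proof. Encode a tuple $(f_1,\dots,f_{d_v})\in\mathcal C^{d_v}$ on the key sequence of Lemma 3, placing $f_j$ in value coordinate $j$. Now $UF\le3t\sqrt{d_v}$. As in (3), a common valid answer for two tuples forces

$$|f_j(x(q))-g_j(x(q))|\le12\sqrt{d_v}\,T^{-2\theta}<T^{-\theta}$$

for every $j$, once $T$ is large. Distinct tuples satisfy (2) in some coordinate. The counting argument of Lemma 3 therefore gives $S\ge d_v\log_2|\mathcal C|-1$. ∎
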